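\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\lr}[1]{\operatorname{avg}(#1)}
\newcommand{\NE}{\mathcal E_{\mathrm{NE}}}
\newcommand{\SPE}{\mathcal E_{\mathrm{SPE}}}

\begin{document}

\title{Producer Turnover and the Equilibrium Stability of AMM Price Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stability results for automated market makers (AMMs) take for granted that a large price gap gets corrected. Yet the block producers who control the correction are long lived, and together they save fees by postponing it. We determine how much tracking accuracy follows from incentives alone. The pool has constant depth and a proportional fee $\gamma$. The reference price is a random walk with symmetric log-concave steps of variance $\sigma^2$. Each block goes to an independently drawn producer, who is not known in advance. Producers have shares $\alpha_i\le1/2$, discount by $\delta$, and make no side payments. We prove that the largest long-run mean-square tracking error over all equilibria is, up to absolute constants,
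$\sigma^2+\gamma^2+\min\{\sigma^2,\gamma\sigma\}/p$, where $p$ is comparable to $\sum_i\min\{\alpha_i,1-\delta\}$. The quantity $p$ measures producer turnover and is a Good--Turing missing mass. The upper bound covers every Nash equilibrium. The lower bound comes from subgame perfect equilibria that use only corrective trades. In two asymptotic regimes, with gap-widening trades allowed, the worst error is $(1+o(1))\sigma^2/p$. In this model a fee-free pool is corrected fully in every equilibrium, while any positive fee makes the worst error unbounded as a fixed set of producers becomes patient. Faster blocks do not remove the effect.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An AMM learns about the outside market through trades, so its quote is only as accurate as arbitrage makes it. Li, Dahmani, and Cai \cite{li} model this as a feedback loop at block scale and prove geometric ergodicity of the tracking error. Their key hypothesis is that a large gap is cut by a fixed fraction with a fixed probability. They estimate that probability from data and leave open the game that generates it. This leaves the economic question unanswered. A profitable trade need not be made at once by someone who expects to be back, and block producers come back many times. How accurate must the quote be if all we know is that they act in their own interest?

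Most analyses of AMM prices and liquidity provider losses take arbitrageurs to be myopic \cite{angeris,lvr,fees,nezlobin}. Zang et al.\ add a race among arbitrageurs \cite{zang}. The closest work on patience concerns a single trader. Grivol and Reed study optimal arbitrage timing \cite{grivol}. Fritsch et al.\ show that a trader with an exclusive time window is indifferent to waiting without fees, and find numerically that waiting pays with fees \cite{fritsch}. Daian et al.\ describe cooperation among bidders in gas auctions \cite{daian}. In economics, collusion supported by a return to competition is classical \cite{friedman,rotemberg,madhavan}, and folk theorems describe the limiting payoffs of stochastic games \cite{dutta}. We know of no earlier result that bounds AMM tracking error over all equilibria of a dynamic game among producers, or that finds its order at a given discount factor.

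We prove such a result. Let $\sigma^2$ be the price variance per block, $\gamma$ the fee, $\delta$ the discount factor, $r=1-\delta$, and $\alpha_i$ the share of producer $i$. Define the \emph{turnover}
\begin{equation}
 p\coloneqq\sum_i\frac{\alpha_i r}{r+\delta\alpha_i}.
 \label{eq:p}
\end{equation}
Suppose the pool has constant depth, price steps are symmetric and log-concave, producers are drawn independently without advance notice, no share exceeds $1/2$, and there are no side payments. Theorem~\ref{thm:main} shows that the worst equilibrium mean-square error has order
\[
 \sigma^2+\gamma^2+\frac{\min\{\sigma^2,\gamma\sigma\}}{p},
\]
uniformly in all parameters. The first two terms are already present under myopic arbitrage. The third is the fee revenue that producers can save by waiting, divided by turnover. A producer contributes about $\min\{\alpha_i,r\}$ to $p$, so among patient producers only the headcount matters. Theorem~\ref{thm:sharp} gives the exact constant in two regimes. We also derive the correction hypothesis of \cite{li} from equilibrium, and show that in a range of parameters every sufficiently profitable outcome for producers tracks poorly.

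The upper bound rests on an accounting inequality. A producer who leaves a gap must be promised its value, and interest accrues on that promise until the producer returns. The lower bounds use the reversion threat of \cite{friedman}. The difficulty there is to pay producers of very different sizes through the pool alone, with almost no slack when the fee is small.

\section{Closed-Loop Game at Block Scale}
\label{sec:model}

We keep the state variables of \cite{li}. The gap between the reference price and the pool price is $x_n$ before block $n$ and $z_n$ after it, and
\[
 z_0=0,\qquad x_n=z_{n-1}+w_n .
\]
The steps $w_n$ are i.i.d.\ with mean zero and variance $\sigma^2>0$. The correction in block $n$ is $q_n\coloneqq x_n-z_n$.

The pool has constant depth $\ell$. Moving its quote by $q$ takes $\ell\abs q$ units of the asset, and each unit pays a fee $\gamma\ge0$. At gap $x$ this trade earns $\ell(qx-q^2/2-\gamma\abs q)$. This is the usual local model of an AMM in log-prices \cite{nezlobin}, and we take it as exact. Depth only scales payoffs, so we set $\ell=2$. Moving the gap from $x$ to $z$ then earns
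\begin{equation}
 \pi(x,z)\coloneqq x^2-z^2-2\gamma\abs{x-z}.
 \label{eq:pi}
\end{equation}
Write $[x]_b$ for the projection of $x$ onto $[-b,b]$. The myopic action $[x]_\gamma$ earns $h(x)\coloneqq(\abs x-\gamma)_+^2=\max_z\pi(x,z)$.

There are $N$ producers. At the start of block $n$, everyone observes $w_n$, the producer $I_n$, and a public signal. The schedule and signals are exogenous and independent of the price steps. The producer controls access to the pool and collects its arbitrage profit $\pi_n\coloneqq\pi(x_n,z_n)$. It publicly chooses $z_n$ subject to
\[
 \abs{z_n}\le\max\{\abs{x_n},\Lambda\},
\]
where $\Lambda\in[0,\infty)$ is fixed. If $\Lambda=0$, the gap can never be widened, as in \cite{li}. Producer $i$ maximizes $\E\sum_{n\ge1}\delta^n\1\{I_n=i\}\pi_n$, with $\delta\in(0,1)$. There are no other payments. Strategies may be randomized and may depend on the whole history.

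Since $\abs{z_n}\le\Lambda+\sum_{m\le n}\abs{w_m}$, payoffs are integrable and their tails vanish uniformly over strategies. The same holds after any history, so the one-shot deviation principle applies.

Let $\E_n$ denote expectation given the history through block $n$. We use a long-run and a discounted average:
\begin{align*}
 \lr{Y}&\coloneqq\limsup_{T\to\infty}\frac1T\sum_{n=1}^T\E Y_n,\\
 \av{Y_m}_n&\coloneqq r\sum_{m>n}\delta^{m-n-1}\E_nY_m .
\end{align*}
The tracking error of a strategy profile is $\lr{x^2}=\sigma^2+\lr{z^2}$. Its suprema over Nash equilibria and over subgame perfect equilibria are $\NE$ and $\SPE$.

Summation by parts gives
\begin{equation}
 \av{Y_{m-1}-Y_m}_n=r\bigl(Y_n-\av{Y_m}_n\bigr).
 \label{eq:parts}
\end{equation}
Taking $Y=z^2$ yields the budget identity
\begin{equation}
 \av{\pi_m}_n=\sigma^2+rz_n^2-r\av{z_m^2}_n-2\gamma\av{\abs{q_m}}_n .
 \label{eq:budget}
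\end{equation}
Here $\sigma^2$ is the loss-versus-rebalancing per block \cite{lvr}. Producers receive it less fees and less interest on the uncorrected gap. The continuation values $W_n^i\coloneqq\E_n\sum_{m>n}\delta^{m-n}\1\{I_m=i\}\pi_m$ therefore satisfy
\begin{equation}
 \sum_iW_n^i\le\delta z_n^2+\delta\sigma^2/r .
 \label{eq:pie}
\end{equation}

Let $U_n\coloneqq\pi_n+W_n^{I_n}$ be the value of the current producer. Let $\tau_n$ be the number of blocks since its previous turn, with $\tau_n=\infty$ at a first turn. The next proposition reduces the game to one inequality.

\begin{proposition}[Turnover inequality]
\label{prop:turnover}
For every schedule and every Nash equilibrium, $U_n\ge h(x_n)$ almost surely, and for all $T$,
\begin{equation}
 \sum_{n=1}^T\E\bigl[(1-\delta^{\tau_n})U_n+2\gamma\abs{q_n}\bigr]\le T\sigma^2+\frac{\sigma^2}{r}.
 \label{eq:turnover}
\end{equation}
\end{proposition}

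\begin{proof}
The producer can draw its intended action and, on the event $U_n<h(x_n)$, switch to myopic play forever. This earns $h(x_n)$ now and a nonnegative amount later. Hence that event is null.

Let $n^+$ be the next turn of $I_n$. Then $U_n=\pi_n+\E_n[\delta^{n^+-n}U_{n^+}]$, where the last term is zero if $n^+=\infty$. Take expectations and sum over $n\le T$. The terms with $n^+\le T$ add up to $\sum_{m\le T}\E[\delta^{\tau_m}U_m]$. Each producer has at most one term with $n^+>T$. Since $U\ge0$ and $\delta^{n^+-n}\le\delta^{n^+-T}$, these terms add up to at most $\sum_i\E W_T^i\le\E z_T^2+\sigma^2/r$. Finally,
\[
 \sum_{n\le T}\E\pi_n=T\sigma^2-\E z_T^2-2\gamma\sum_{n\le T}\E\abs{q_n}.
\]
The two terms $\E z_T^2$ cancel, which gives \eqref{eq:turnover}.
\end{proof}

The mean return time of the current producer is $N$ for any stationary ergodic schedule. This gives a first bound, which holds even if the schedule is announced in advance.

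\begin{proposition}
\label{prop:window}
Let $\gamma>0$, and let $(I_n)$ be stationary and ergodic with every producer having positive probability. There are numbers $\eta_L\to0$, depending only on the law of the schedule, such that every Nash equilibrium satisfies
\[
 \lr{\min\{h(x),M^2\}}\le\frac{\sigma^2}{rN\delta^L}+\eta_LM^2+2ML\Bigl(\sigma+\frac{\sigma^2}{2\gamma}\Bigr)
\]
for all $M>0$ and all integers $L\ge1$.
\end{proposition}

\begin{proof}
The function $f=\min\{h,M^2\}$ is $2M$-Lipschitz. Split time into windows $J$ of length $L$. Let $S_J\le NL$ be the sum over producers of the distance between their first and last turns in $J$, counting zero for those absent. With probability tending to one, every producer appears in both the first and the last $\sqrt L$ blocks of $J$. Thus $\eta_L\coloneqq1-\E S_J/(NL)\to0$.

For $t\le L$ we have $1-\delta^t\ge rt\delta^L$. Therefore
\begin{align*}
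 \sum_{n\in J}(1-\delta^{\tau_n})h(x_n)&\ge r\delta^LS_J\min_{n\in J}f(x_n)\\
 &\hspace{-4em}\ge r\delta^L\Bigl(NL\min_{n\in J}f(x_n)-(NL-S_J)M^2\Bigr).
\end{align*}
Also $L\min_Jf(x_n)\ge\sum_Jf(x_n)-2ML\sum_J\abs{x_{n+1}-x_n}$. We have $x_{n+1}-x_n=w_{n+1}-q_n$, and \eqref{eq:turnover} gives $\lr{\abs q}\le\sigma^2/(2\gamma)$. Averaging over windows and applying \eqref{eq:turnover} once more proves the claim.
\end{proof}

\section{Main Stability Result}
\label{sec:stability}

\subsection{Assumptions}

The following two assumptions are in force from now on, unless stated otherwise. The letters $c$ and $C$ denote positive absolute constants whose values may change.

\begin{assumption}[Producer lottery]
\label{ass:lottery}
The $I_n$ are i.i.d.\ with $\Prob(I_n=i)=\alpha_i\in(0,1/2]$. The public signals are i.i.d.\ uniform variables, independent of the schedule.
\end{assumption}

\begin{assumption}[Disturbance]
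\label{ass:noise}
The step $w$ has a symmetric log-concave density.
\end{assumption}

Set
\[
 \kappa_i\coloneqq\frac{\delta\alpha_i}{r},\qquad\theta_i\coloneqq\frac1{1+\kappa_i},\qquad K\coloneqq\frac pr .
\]
Thus $\kappa_i$ is the discounted number of future turns of $i$, and $\theta_i=\E[1-\delta^{\tau}]$ for its geometric return time $\tau$. We have $p=\sum_i\alpha_i\theta_i\in[r,1]$ and
\begin{equation}
 \tfrac12\min\{\alpha_i,r\}\le\alpha_i\theta_i\le\min\{\alpha_i,r\}.
 \label{eq:minform}
\end{equation}

A log-concave law has nonincreasing mean residual life $\E[w-t\mid w>t]$ \cite{bagnoli}. This quantity is therefore at most $\E\abs w\le\sigma$ for $t\ge0$. It is at most $2\sigma$ for $t\ge-\sigma$, because $\E[w\mid w>t]$ is nondecreasing. Integrating these bounds gives
\begin{equation}
\begin{gathered}
 \E(w-t)_+^2\le4\sigma\,\E(w-t)_+\quad(t\ge-\sigma),\\
 \E w^4\le4\sigma\,\E\abs w^3\le12\sigma^4 .
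\end{gathered}
\label{eq:moments}
\end{equation}

Define
\begin{align*}
 h_0&\coloneqq\E h(w),&G(z)&\coloneqq\E h(z+w)-h_0,\\
 R&\coloneqq\sigma^2-h_0,&\rho&\coloneqq\frac{\gamma\sigma^2}{\gamma+3\sigma}.
\end{align*}
Both $h$ and $x^2-h(x)$ are even and convex, and the latter is $2\gamma$-Lipschitz. It follows that
\begin{gather}
 (z^2-2\gamma\abs z)_+\le G(z)\le z^2,
 \label{eq:G}\\
 R\le\min\{\sigma^2,2\gamma\sigma\},\qquad \rho\ge\tfrac14\min\{\sigma^2,\gamma\sigma\}.
 \label{eq:rent}
\end{gather}
In particular $R\le8\rho$. The numbers $R$ and $\rho$ will be upper and lower estimates of the rent per block that collusion can save.

\subsection{Properties of Every Equilibrium}

A myopic producer earns at least $h_0$ per future turn in expectation, whatever the others do. Deviating to myopic play shows that, in any Nash equilibrium, almost surely,
\begin{align}
 W_n^j&\ge\delta\alpha_jG(z_n)+\kappa_jh_0\quad\text{for all }j,
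 \label{eq:ICa}\\
 U_n&\ge h(x_n)+\kappa_{I_n}h_0 .
 \label{eq:ICb}
\end{align}

\begin{proposition}
\label{prop:hard}
In every Nash equilibrium, almost surely,
\[
 \abs{z_n}\le Z\coloneqq6\gamma+\sqrt{2R/r}\qquad\text{for all }n.
\]
\end{proposition}

\begin{proof}
Write $z=z_n$ and $i=I_n$. Since
\[
 h(x_n)-\pi_n\ge\pi(x_n,0)-\pi_n\ge z^2-2\gamma\abs z,
\]
\eqref{eq:ICb} gives $W_n^i\ge z^2-2\gamma\abs z+\kappa_ih_0$. Add \eqref{eq:ICa} for all $j\ne i$, and use \eqref{eq:G} and $\alpha_i\le1/2$:
\[
 \sum_jW_n^j\ge(1+\delta/2)(z^2-2\gamma\abs z)+\delta h_0/r .
\]
Comparison with \eqref{eq:pie} yields $z^2/2-3\gamma\abs z\le R/r$, so $\abs z\le Z$.
\end{proof}

This bound is blind to the number of producers. The turnover inequality improves it on average.

\begin{proposition}
\label{prop:mean}
In every Nash equilibrium and for every $\varepsilon\in(0,1)$,
\[
 \lr{G(z)}\le\frac{R}{(1-\varepsilon)p}+Z^2e^{-\varepsilon^2K/4}.
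\]
\end{proposition}

\begin{proof}
Let $a_{n,i}$ be $n$ minus the last turn of $i$ before block $n$, or $\infty$ if there is none. Put $p_n\coloneqq\sum_i\alpha_i(1-\delta^{a_{n,i}})$. Extend the schedule to negative times with independent draws, and let $\tilde a_i\le a_{n,i}$ be the resulting ages. They are geometric, so $Y_i\coloneqq\alpha_i(1-\delta^{\tilde a_i})$ has mean $\alpha_i\theta_i$, and $p_n\ge\sum_iY_i$.

The pair $(I_n,w_n)$ is independent of the past. Hence \eqref{eq:ICb} gives
\[
 \E[(1-\delta^{\tau_n})U_n]\ge\E[p_nG(z_{n-1})]+h_0\sum_i\alpha_i\theta_i(1+\kappa_i).
\]
The last sum equals one. By \eqref{eq:turnover},
\begin{equation}
 \lr{p_nG(z_{n-1})}\le R .
 \label{eq:weighted}
\end{equation}

Producers might leave large gaps exactly when $p_n$ is small, so we need its lower tail. We use the negative association argument familiar from missing mass bounds \cite{mcallester}. The indicators $\1\{I_m=i\}$ are negatively associated. Thus, for nonnegative nondecreasing functions of disjoint groups of them, the mean of the product is at most the product of the means \cite{joagdev}. This applies to the variables $e^{-tY_i}$ for $t>0$, by bounded convergence from finitely many blocks. With $\beta=1-\alpha_i$, a geometric sum gives
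\[
 \E Y_i^2=\frac{\alpha_i^2r^2(1+\delta\beta)}{(1-\delta\beta)(1-\delta^2\beta)}\le2\alpha_i^2\theta_i^2\le2r\alpha_i\theta_i .
\]
Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we get $\E e^{-tp_n}\le e^{-tp+t^2rp}$. The choice $t=\varepsilon/(2r)$ yields
\[
 \Prob\bigl(p_n\le(1-\varepsilon)p\bigr)\le e^{-\varepsilon^2K/4}.
\]
On this event use $G(z_{n-1})\le Z^2$. On its complement use \eqref{eq:weighted}.
\end{proof}

\subsection{Competitive and Collusive Equilibria}

A producer \emph{uses radius $b$} if it chooses $z=[x]_b$. Myopic play need not be an equilibrium, since a producer may hold the next block too. We therefore first construct the equilibrium that serves as a threat. The same argument supplies best responses for producers too small to join a cartel.

\begin{proposition}[Band equilibrium]
\label{prop:band}
Let each producer in a set $S$ use, at every turn, a radius drawn independently from a fixed finitely supported law on $[0,\infty)$.
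\begin{enumerate}
\item[(a)] There are radii $b_i\in[\gamma,\gamma/\theta_i]$, $i\notin S$, that are mutual best responses after every history.
\item[(b)] For $S=\emptyset$ they can be chosen with $b_i\le B\coloneqq\gamma+\min\{\gamma,\sigma\}$. Let $V_i(z)$ be the continuation value of $i$ in this equilibrium after a block that ends at $z$, and let $u_i\coloneqq V_i(0)/\kappa_i$. Then
\begin{equation}
 h_0\le u_i\le4\sigma^2,\qquad\sum_i\alpha_iu_i\le\sigma^2-\rho,
 \label{eq:u}
\end{equation}
and for all $x,z,z'$,
\begin{equation}
 \pi(x,z')+V_i(z')-\pi(x,z)\le V_i(0)+(\abs z+2\gamma)^2 .
 \label{eq:dev}
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Best responses.} Fix $i$ and the radii of the others. With $x=z+w$, the Bellman operator of $i$ is
\[
 \mathcal TV(z)=\delta\,\E\Bigl[\alpha_i\hat V(x)+\sum_{j\ne i}\alpha_jV([x]_{b_j})\Bigr],
\]
where $\hat V(x)=\max_{z'}\{\pi(x,z')+V(z')\}$ and the expectation includes any random radii. Let $\mathcal C$ be the set of even functions $V$ that are nondecreasing on $[0,\infty)$ and for which $V(z)-\delta z^2$ is concave.

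For $V\in\mathcal C$, the function $F(z)=z^2-V(z)$ is even and strongly convex. Let $b$ minimize $F(z)-2\gamma z$. Since $V$ is nondecreasing on $[0,\infty)$, we have $b\ge\gamma$. The maximum in $\hat V(x)$ is attained at $[x]_b$, which is feasible for every $\Lambda$. Moreover $x^2-\hat V(x)$ is the infimal convolution of $F$ with $2\gamma\abs\cdot$, so it is convex.

Thus $\hat V$ is even, nondecreasing on $[0,\infty)$, and concave after subtracting $x^2$. So is $V([x]_{b_j})$, whose kinks at $\pm b_j$ point downward. Convolution with the density $f_w$ of $w$ preserves these properties. For monotonicity, note that an odd function $\psi$ satisfies
\begin{equation}
 \E\psi(z+w)=\int_0^\infty\psi(x)\bigl(f_w(x-z)-f_w(x+z)\bigr)dx,
 \label{eq:odd}
\end{equation}
and the bracket is nonnegative for $z\ge0$. Hence $\mathcal T\mathcal C\subseteq\mathcal C$.

The operator $\mathcal T$ is a $\delta$-contraction in the supremum distance on the complete set of those $V\in\mathcal C$ for which $V-\delta\alpha_iG$ is bounded. Its fixed point $V$ has quadratic growth, so it is the optimal value, and the corresponding radius $b$ is a best response after every history. Since $\abs{V'(z)}\le2\abs z$ on $\mathcal C$, the fixed point depends continuously on the other radii in the supremum distance. By strong convexity, so does $b$.

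\emph{Size of the radius.} The fixed point is a convolution, hence continuously differentiable. Put $v=V'/2$. Then $0\le v(z)\le z$ for $z\ge0$, and $v(b)=b-\gamma$. Also $v(z)=\delta\E\psi(z+w)$, where $\psi$ is odd and, for almost every $x>0$,
\begin{align*}
 \psi(x)={}&\alpha_i\bigl(v(x)\1\{x<b\}+(x-\gamma)\1\{x>b\}\bigr)\\
 &+v(x)\sum_{j\ne i}\alpha_j\Prob(b_j>x).
\end{align*}
Let $s=\sup_{z>0}v(z)/z$. Then $\psi(x)\le(\alpha_i+(1-\alpha_i)s)x$ for $x>0$. By \eqref{eq:odd}, $s\le\delta(\alpha_i+(1-\alpha_i)s)$, that is, $s\le1-\theta_i$. Hence $b\le\gamma/\theta_i$, and Brouwer's theorem proves (a).

Now let $S=\emptyset$, let all other radii be at most $B$, and suppose $b>B$. Then $0\le\psi\le v$ on $(0,b)$, and $\psi(x)\le(x-\gamma)/2$ for $x>b$. First take $s=\sup_{0<z\le b}v(z)/z$. By \eqref{eq:odd}, $s\le\delta\max\{s,1/2\}$, so $s\le1/2$ and $b\le2\gamma$. Next take $s'=\max_{[0,b]}v\ge b-\gamma$. We have $\psi\le s'$ on $(-\infty,b)$. For $z\le b$, the bound on the mean residual life gives
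\[
 \E[\psi(z+w)\mid z+w>b]\le(s'+\sigma)/2 .
\]
Thus $s'\le\delta\max\{s',(s'+\sigma)/2\}$, so $s'\le\sigma$ and $b\le\gamma+\sigma$. This contradicts $b>B$. Brouwer's theorem now applies on $[\gamma,B]^N$.

\emph{Payoffs.} Myopic play gives $u_i\ge h_0$. Since $\abs{z_{n-1}}\le\gamma+\sigma$, we have $\pi_n\le(\sigma+\abs{w_n})^2$, so $u_i\le4\sigma^2$. Given $z_{n-1}$ and $I_n=j$, the size $\abs{q_n}$ is the sum of the overshoots of $\pm w_n$ above the levels $b_j\mp z_{n-1}\ge-\sigma$. At most one overshoot is nonzero. By \eqref{eq:moments}, $\E q_n^2\le4\sigma\E\abs{q_n}$. Since $\pi_n=q_n^2+2(b_j-\gamma)\abs{q_n}$, this gives $\E\pi_n\le6\sigma\E\abs{q_n}$. Then \eqref{eq:budget} implies $(1+\gamma/(3\sigma))\av{\pi_m}_0\le\sigma^2$. As $\av{\pi_m}_0=\sum_i\alpha_iu_i$, we obtain \eqref{eq:u}.

Finally, the left side of \eqref{eq:dev} is at most
\[
 z^2+2\gamma\abs z+\bigl(V_i(z')-z'^2+2\gamma\abs{z'}\bigr).
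\]
The bracket is largest at $\abs{z'}=b_i\le2\gamma$, and $V_i(b_i)-b_i^2\le V_i(0)$. This proves \eqref{eq:dev}.
\end{proof}

In both constructions below, a set $S$ of \emph{members} follows a prescribed rule. If a member deviates, everyone switches forever to the equilibrium of Proposition~\ref{prop:band}(b). Nonmembers play best responses and are never punished. By \eqref{eq:dev}, the profile is subgame perfect if, whenever member $i$ complies in block $n$,
\begin{equation}
 W_n^i\ge\kappa_iu_i+(\abs{z_n}+2\gamma)^2 .
 \label{eq:trigger}
\end{equation}
This condition does not involve $x_n$, so it also covers histories after a deviation by a nonmember.

\begin{proposition}[Collusion with corrective trades]
\label{prop:corrective}
There are absolute constants $c_0\in(0,1)$ and $C_0$ with the following property. If
\[
 C_0(\gamma+\sigma)\le A\le c_0\sqrt{\rho/p},
\]
then for every $\Lambda\ge0$ there is a subgame perfect equilibrium in which all producers use radii of at least $\gamma$, and
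\[
 \lr{x^2}\ge A^2/7,\qquad\av{\pi_m}_0\ge\sigma^2-4rA^2-C\gamma\sigma^2/A .
\]
\end{proposition}

\begin{proof}
Put $\eta=1/64$. We choose a large absolute constant $k$, then $c_0$ small and $C_0$ large in terms of $k$. Let $S=\{i:\kappa_i\ge k\}$. Nonmembers have total share at most $(k+1)p\le1/2$, and $\sum_S\alpha_i/\kappa_i\le2p$.

\emph{The rule.} Member $i$ needs $t_i\coloneqq u_i+9A^2/\kappa_i$ per turn. Define
\[
 s_i\coloneqq h_0+\frac{t_i-h_0}{1-\eta}+s_0,
\]
with $s_0$ chosen so that $\sum_S\alpha_is_i=\bar s\coloneqq\sigma^2-\rho/2$. By \eqref{eq:u} and $R\le8\rho$, the sum at $s_0=0$ is at most
\[
 \sigma^2-\rho+2\eta R+36pA^2\le\bar s .
\]
Hence $0\le s_0\le2\sigma^2$, and $s_i\le10\sigma^2+18A^2/k\le20A^2/k$. Set $\phi_i\coloneqq ks_i/(20A^2)\le1$. Then
\[
 \Phi\coloneqq\sum_S\alpha_i\phi_i\ge\frac{k\sigma^2}{40A^2}.
\]
According to the public signal, member $i$ uses radius $A$ with probability $\phi_i$ and radius $2A$ otherwise. Nonmembers use the radii of Proposition~\ref{prop:band}(a), which are at most $(k+1)\gamma\le A$.

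Fix a block $n$ with $\abs{z_n}\le2A$, and drop the subscript from $\av\cdot_n$. Put
\[
 D\coloneqq\av{\pi(x_m,[x_m]_{2A})},\qquad D'\coloneqq\av{\pi(x_m,[x_m]_A)}-D .
\]
Both are nonnegative, and $W_n^i=\kappa_i(D+\phi_iD')$ for $i\in S$.

\emph{Total income of members.} By \eqref{eq:parts}, $\av{x_m^2-z_m^2}\ge\sigma^2-4rA^2$. Nonmembers account for at most $(k+1)p(4A^2+\sigma^2)\le5(k+1)pA^2$ of this in each block. Members therefore gross at least $\sigma^2-\rho/4$. When a member trades, $\abs{x_m}+\abs{z_m}\ge2A$, so the fee is at most a fraction $\gamma/A$ of the gross amount. Since $\gamma\sigma^2/A=\rho(\gamma+3\sigma)/A\le\rho/4$, we obtain
\begin{equation}
 D+\Phi D'\ge\bar s .
 \label{eq:total}
\end{equation}

\emph{Little income arises at the outer radius.} Let $f(x)=(\abs x-A)_+^4$ and $y_m=\min\{(\abs{x_m}-A)_+,A\}$. We have $f(x)-f([x]_{2A})\ge A^2(x^2-4A^2)_+$. Every producer brings the gap within $2A$, and with probability at least $\Phi$ it is brought within $A$. Thus
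\[
 \av{f(x_m)-f(z_m)}\ge A^2D+\Phi\av{y_m^4}.
\]
Taylor's formula and \eqref{eq:moments} give
\[
 \E f(z+w)-f(z)\le12\sigma^2(\abs z-A)_+^2+144\sigma^4 .
\]
Using \eqref{eq:parts}, $(\abs{z_m}-A)_+\le y_m$, and $\sigma\le A$, we get
\[
 \av{f(x_m)-f(z_m)}\le12\sigma^2\av{y_m^2}+144\sigma^4+13rA^4 .
\]
Since $12\sigma^2y^2\le\Phi y^4+36\sigma^4/\Phi$ and $\Phi\le1$, it follows that
\[
 D\le\frac{180\sigma^4}{\Phi A^2}+13rA^2\le\Bigl(\frac{7200}k+13c_0^2\Bigr)\sigma^2\le\eta\bar s .
\]

\emph{Incentives.} We have $\phi_i/\Phi=s_i/\bar s$ and $s_i\ge h_0$. By \eqref{eq:u}, also $\bar s\ge h_0$. So \eqref{eq:total} gives
\[
 D+\phi_iD'\ge s_i-\frac D{\bar s}(s_i-\bar s)\ge s_i-\eta(s_i-h_0)\ge t_i .
\]
Hence $W_n^i\ge\kappa_iu_i+9A^2$. This implies \eqref{eq:trigger}, because $\abs{z_n}+2\gamma\le3A$.

\emph{Error and payoff.} For any profile with bounded $z_n$, the long-run mean of $x^2-z^2$ is $\sigma^2$. Expanding $\E(z+w)^4$ and telescoping gives
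\begin{equation}
 \lr{x^4-z^4}\le6\sigma^2\lr{z^2}+12\sigma^4 .
 \label{eq:quartic}
\end{equation}
Here $x^4-z^4\ge0$ always, and $x^4-z^4\ge2A^2(x^2-z^2)$ at members' turns. Members gross at least $\sigma^2/2$ in the long run. So the left side of \eqref{eq:quartic} is at least $A^2\sigma^2$, and $\lr{z^2}\ge A^2/6-2\sigma^2\ge A^2/7$.

From $z_0=0$, the discounted average of members' fees is at most $\gamma\sigma^2/A$. That of nonmembers is at most $6(k+1)\gamma pA\le C\gamma\sigma^2/A$. The payoff bound now follows from \eqref{eq:budget}.
\end{proof}

The preceding construction loses a constant factor. If producers may widen the gap, they can hold it near a fixed offset and lose almost nothing.

\begin{proposition}[Collusion at an offset]
\label{prop:offset}
Let $\varepsilon\in(0,1/6]$ and $A^2=(1-3\varepsilon)\rho/p$. If $\Lambda\ge A\ge C_1(\gamma+\sigma)/\varepsilon^2$, with $C_1$ a large absolute constant, then $\SPE\ge(1-4\varepsilon)\rho/p$.
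\end{proposition}

\begin{proof}
Let $S=\{i:\theta_i\le1-2\varepsilon\}$. Set $d_i=(1+\varepsilon)\theta_iA^2+u_i$ for $i\in S$, and $d_j=A^2$ for $j\notin S$. By \eqref{eq:u}, members have $d_i\le(1-\varepsilon/2)A^2$, and
\[
 \bar d\coloneqq\sum_i\alpha_id_i\le\frac{pA^2}{1-2\varepsilon}+\sigma^2-\rho\le\sigma^2-\varepsilon\rho .
\]
Let $\xi_0=A$, and let $\xi_n$ be the projection of $\xi_{n-1}+w_n$ onto $J=[A\sqrt{1-\varepsilon/2},A]$. Member $i$ chooses $z_n=\sqrt{\xi_n^2-d_i}$.

A member's action does not depend on earlier actions of nonmembers. A nonmember can thus influence its payoff only until the next member's turn, exactly as if members used radius zero. Nonmembers use the corresponding radii of Proposition~\ref{prop:band}(a), which are at most $3\gamma/2$. At every turn played according to this rule,
\begin{equation}
 z_m^2\ge\xi_m^2-d_{I_m},\qquad\abs{\xi_m-z_m}\le2d_{I_m}/A .
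 \label{eq:shadow}
\end{equation}

Suppose member $i$ has just complied in block $n$, and write $\av\cdot=\av\cdot_n$. Let $q_m^i$ be its trade if it produces block $m$. Then
\[
 W_n^i=\kappa_i\av{x_m^2-\xi_m^2+d_i-2\gamma\abs{q_m^i}}.
\]
We have $\av{d_{I_{m-1}}}\le rd_i+\bar d$. By \eqref{eq:shadow} and \eqref{eq:parts},
\[
 \av{x_m^2-\xi_m^2}\ge\varepsilon\rho-rd_i-r\varepsilon A^2/2 .
\]

To bound fees, let $e_m=\abs{\xi_{m-1}+w_m-\xi_m}$. Let $o$ be the midpoint of $J$ and $\omega\ge\varepsilon A/8$ its half-length. Then
\[
 2\omega e_m\le(\xi_{m-1}+w_m-o)^2-(\xi_m-o)^2,
\]
so \eqref{eq:parts} gives $\av{e_m}\le4\sigma^2/(\varepsilon A)+rA$. By \eqref{eq:shadow}, $\abs{q_m^i}\le e_m+2(d_{I_{m-1}}+d_i)/A$. Since $\kappa_id_i\le2A^2+4\kappa_i\sigma^2$ and $\kappa_ir\le\alpha_i\le1/2$, we get
\[
 \kappa_i\av{\abs{q_m^i}}\le C\bigl(A+\kappa_i\sigma^2/(\varepsilon A)\bigr).
\]

Next, $\kappa_i\theta_i=1-\theta_i$ gives $\kappa_id_i\ge\kappa_iu_i+z_n^2+\varepsilon A^2$. Also $\kappa_ird_i\le\bar d\le\sigma^2$. Collecting terms,
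\begin{align*}
 W_n^i\ge{}&\kappa_iu_i+z_n^2+\Bigl(\tfrac34\varepsilon A^2-\sigma^2-C\gamma A\Bigr)\\
 &+\kappa_i\Bigl(\varepsilon\rho-\frac{C\gamma\sigma^2}{\varepsilon A}\Bigr).
\end{align*}
For large $C_1$, the first bracket exceeds $4\gamma A+4\gamma^2$. The second is nonnegative, because $\gamma\sigma^2=\rho(\gamma+3\sigma)$. This proves \eqref{eq:trigger}. Finally, \eqref{eq:shadow} gives, for $n\ge2$,
\[
 \E x_n^2\ge\sigma^2+(1-\varepsilon/2)A^2-\bar d\ge(1-4\varepsilon)\rho/p .
\]
\end{proof}

\subsection{Stability Theorems}

\begin{theorem}
\label{thm:main}
There are absolute constants $c,C>0$ such that, under Assumptions~\ref{ass:lottery} and \ref{ass:noise}, for all shares, all $\delta\in(0,1)$, and all $\gamma,\Lambda\ge0$,
\[
 c\,\Xi\le\SPE\le\NE\le C\,\Xi,\qquad
 \Xi\coloneqq\sigma^2+\gamma^2+\frac{\min\{\sigma^2,\gamma\sigma\}}p .
\]
The lower bound is attained by an equilibrium whose trades never widen the gap or change its sign.
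\end{theorem}

\begin{proof}
By \eqref{eq:G}, $\abs z\le2\gamma+\sqrt{G(z)}$. Minkowski's inequality gives
\begin{equation}
 \lr{x^2}\le\sigma^2+\Bigl(2\gamma+\sqrt{\lr{G(z)}}\Bigr)^2 .
 \label{eq:mink}
\end{equation}
Moreover $Z^2\le72\gamma^2+4KR/p$. Proposition~\ref{prop:mean} with $\varepsilon=1/2$, together with $Ke^{-K/16}\le6$, yields $\lr{G(z)}\le26R/p+72\gamma^2$. The upper bound follows from \eqref{eq:rent}.

For the lower bound, suppose first that $A\coloneqq c_0\sqrt{\rho/p}$ is at least $C_0(\gamma+\sigma)$. Then Proposition~\ref{prop:corrective} and \eqref{eq:rent} give an error of at least $A^2/7\ge c\,\Xi$.

Otherwise $\Xi\le C(\sigma^2+\gamma^2)$, and we use the equilibrium of Proposition~\ref{prop:band}(b). There $x^4-z^4\ge2\gamma^2(x^2-z^2)$ in every block. So \eqref{eq:quartic} gives $\lr{x^2}\ge\gamma^2/3-\sigma^2$. Since also $\lr{x^2}\ge\sigma^2$, the error is at least $(\sigma^2+\gamma^2)/7$.
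\end{proof}

The constant can be identified when the fee is large compared with one price step and small compared with the collusive gap.

\begin{theorem}
\label{thm:sharp}
Consider a sequence of games satisfying Assumptions~\ref{ass:lottery} and \ref{ass:noise}, with $\Lambda\ge\sigma/\sqrt p$, $\sigma/\gamma\to0$, and $\gamma\sqrt p/\sigma\to0$. Suppose that either (a) $p/r\to\infty$, or (b) the shares are fixed. Then
\[
 \SPE\sim\NE\sim\frac{\sigma^2}p .
\]
In case (b) this is asymptotic to $\sigma^2/(rN)$, whatever the shares.
\end{theorem}

\begin{proof}
The hypotheses give $r\le p\to0$, $\rho\sim\sigma^2$, and $\sigma+\gamma=o(\sigma/\sqrt p)$. Proposition~\ref{prop:offset} eventually applies for each fixed $\varepsilon$, which proves the lower bound.

In case (a), take $\varepsilon=K^{-1/3}$ in Proposition~\ref{prop:mean}. Since $R\le\sigma^2$ and $Ke^{-K^{1/3}/4}\to0$, it gives $\lr{G(z)}\le(1+o(1))\sigma^2/p$. Now apply \eqref{eq:mink}.

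In case (b), $p\sim rN$ and $Z=O(\sigma/\sqrt r)$. Apply Proposition~\ref{prop:window} with $M=Z$. For fixed $L$ its last term is $O(\sigma^2/\sqrt r)$. Passing to the limit along the sequence and then letting $L\to\infty$, we get
\[
 \lr{\min\{h(x),Z^2\}}\le(1+o(1))\frac{\sigma^2}{rN},
\]
uniformly over equilibria. Proposition~\ref{prop:hard} gives
\[
 \abs{z_{n-1}}\le\gamma+\abs{w_n}+\sqrt{\min\{h(x_n),Z^2\}},
\]
and Minkowski's inequality completes the proof.
\end{proof}

\subsection{Three Short Corollaries}

The first corollary turns the correction hypothesis of \cite{li} into a consequence of equilibrium. It also shows how sharply a fee changes the conclusion.

\begin{corollary}[Correction condition]
\label{cor:correction}
In every Nash equilibrium, almost surely, $\abs{x_n}-\abs{z_n}\ge\abs{x_n}/2$ whenever $\abs{x_n}\ge2Z$. If $\gamma=0$, then $z_n=0$ almost surely for every $\delta$. If $\gamma>0$ and the shares and price law are fixed, then $\SPE$ is of order $1/(1-\delta)$ as $\delta\to1$.
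\end{corollary}

\begin{proof}
The first two claims follow from Proposition~\ref{prop:hard}, since $Z=0$ when $\gamma=0$. The third follows from Theorem~\ref{thm:main} and $p\sim rN$.
\end{proof}

The second corollary concerns block time. Let blocks be $\Delta$ time units apart, with $\sigma^2=\nu\Delta$ and $\delta=e^{-\mu\Delta}$. Fix $\nu,\mu,\gamma>0$ and the law of the schedule.

\begin{corollary}[Fast blocks]
\label{cor:fast}
For all sufficiently small $\Delta$, both $\SPE$ and $\NE$ lie between absolute constant multiples of
\[
 \gamma^2+\frac{\nu}{\mu N}.
\]
Moreover, drop Assumption~\ref{ass:lottery} and allow any schedule as in Proposition~\ref{prop:window}, with any advance notice. Then for every $M>0$,
\[
 \limsup_{\Delta\to0}\ \sup\ \lr{\min\{(\abs x-\gamma)_+^2,M^2\}}\le\frac\nu{\mu N},
\]
where the supremum is over Nash equilibria.
\end{corollary}

\begin{proof}
Eventually $\sigma\le\gamma$, and $\sigma^2/p\to\nu/(\mu N)$, so Theorem~\ref{thm:main} gives the first claim. For the second, let $\Delta\to0$ and then $L\to\infty$ in Proposition~\ref{prop:window}.
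\end{proof}

One might hope that poor tracking occurs only in equilibria that producers have no reason to select. The last corollary shows otherwise.

\begin{corollary}[Profitable outcomes track poorly]
\label{cor:profit}
Let $A_\star=\min\{(\gamma\sigma^2/r)^{1/3},\sqrt{\rho/p}\}$. There are absolute constants $c,C$ such that, if $A_\star\ge C(\gamma+\sigma)$, then some subgame perfect equilibrium has the following property. Every strategy profile that pays producers at least as much in total satisfies $\av{z_m^2}_0\ge cA_\star^2$.
\end{corollary}

\begin{proof}
Use Proposition~\ref{prop:corrective} with $A=c_0A_\star$. Since $rA_\star^2\le\gamma\sigma^2/A_\star$, its average payoff is at least $\sigma^2-C'\gamma\sigma^2/A_\star$ for an absolute constant $C'$. By \eqref{eq:budget}, any profile that pays as much has $2\av{\abs{q_m}}_0\le C'\sigma^2/A_\star$.

Put $a=A_\star/(4C')$, which is at least $10\sigma$ when $C$ is large. Let $f(x)=x^2-(\abs x-a)_+^2$. This function is convex and $2a$-Lipschitz, so $\av{f(x_m)-f(z_m)}_0\le\sigma^2/4$. On the other hand, $\E f(z+w)-f(z)$ is nonnegative. For $\abs z\le a/2$ it is at least $\E[w^2;\abs w\le a/2]\ge\sigma^2/2$, by \eqref{eq:moments}. Markov's inequality and \eqref{eq:parts} give
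\[
 \frac{\sigma^2}4\ge\frac{\sigma^2}2-\Bigl(\frac{2\sigma^2}{a^2}+r\Bigr)\av{z_m^2}_0 .
\]
Since $r\le p\le\sigma^2/A_\star^2$, the claim follows.
\end{proof}

\section{Calibration}
\label{sec:calibration}

Turnover can be read from a list of producers, with no price data. Draw $T$ blocks, where $\Prob(T\ge t)=\delta^t$. Then $p$ is the probability that the producer of one further block did not appear among them. This is the expected missing mass of Good and Turing \cite{good}. Producers should be counted as economic entities, since splitting one stake across many keys changes no incentive.

By \eqref{eq:minform}, moving stake between producers whose shares stay above $r$ changes $p$ by at most a factor of two. Conversely, if producers with shares below $r$ together hold a fraction $\varepsilon$ of the blocks, then $p\ge\varepsilon/2$. A fringe that is unlikely to return within its discount horizon therefore bounds the error in every equilibrium.

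For a sense of scale, take annual volatility $80\%$, a discount rate of $5\%$ per year, 12-second blocks, and $10^4$ equal producers. Then $p\approx1.9\times10^{-4}$ and $\sigma/\sqrt p\approx3.6\%$, about twelve times a fee of $0.3\%$. These inputs are illustrative, and the figure is the scale in our theorems, not a certified bound. For comparison, \cite{li} measures a correction probability of $0.729$ for large gaps. Our results suggest reading such a measurement as evidence about which equilibrium is being played. They do not show that any producers collude.

\section{Conclusion}
\label{sec:conclusion}

In the game studied here, incentives do keep an AMM near its reference price. The mean-square accuracy they guarantee, beyond the fee band and one price step, is the avoidable fee revenue divided by producer turnover. This order is exact for all discount factors and all share distributions without a majority producer. With a fixed set of patient producers it depends on their number, and it persists as blocks become faster.

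The model has constant depth, no fixed gas cost, no uninformed order flow, and no side payments. For announced schedules we have only the upper bound of Proposition~\ref{prop:window}. The exact constant for purely corrective trading also remains open.

\end{document}
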